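# The sample size required by reverse logistic regression for evidence estimation in finite and infinite mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hairault, Robert and Rousseau (2022) estimate the evidence of a mixture model by reverse logistic regression (RLR) between posterior draws of the allocations and draws from sequential imputation. They observe that this scales well with the number $n$ of observations. We determine how well, for independent draws and i.i.d. data from a fixed univariate normal mixture with $K\ge2$ components. The fitted model is either the conjugate $K$-component location-scale mixture or, for unit variances, a Dirichlet process location mixture with a smooth base density on a compact interval and a Gamma prior on the concentration parameter.

We find the exact boundary of the polynomial sample sizes at which the two samples overlap, as an explicit function of the fractions of missing information $\lambda_r$. Above the boundary RLR is consistent. Below it, the draws and their weights do not determine the evidence. The critical budget is $n^\kappa$ with $\frac18\sum\lambda_r\le\kappa<\frac12\sum\lambda_r$. With $n^a$ imputations and $a<\sum(\lambda_r-\frac12)_+$, RLR fails for every polynomial number of posterior draws.

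## 1 Introduction

Bayesian comparison of mixture models rests on the evidence $m$, the integral of the likelihood against the prior. In a conjugate mixture it is a sum of explicit terms over all allocations of the $n$ observations. There are exponentially many terms, so the sum is estimated by simulation, and one needs to know how the number of draws must grow with $n$.

Hairault et al. (2022) compare many estimators. Two of those they recommend use sequential imputation (Kong et al., 1994; Liu, 1996), which allocates the observations one at a time. For finite mixtures (FM) they use it for sequential importance sampling (SIS). For Dirichlet process mixtures (DPM) they combine it with a posterior sample through the reverse logistic regression of Geyer (1994). In their simulations, this RLR-SIS estimator deteriorates more slowly with $n$ than the SIS-based method of Basu and Chib (2003). They give no theory for the size of the gain.

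RLR coincides with optimal bridge sampling, whose variance for a fixed data set is governed by an overlap integral (Bennett, 1976; Meng and Wong, 1996). The consistency results of Metodiev et al. (2025) for mixtures also keep the data fixed. For importance sampling, Chatterjee and Diaconis (2018) relate the required sample size to a Kullback–Leibler divergence, and Bezáková et al. (2012) prove exponential lower bounds for SIS on contingency tables. A divergence describes typical draws, whereas RLR depends on the rare draws that could have come from either distribution. We therefore need the large deviations of the imputation weights, conditionally on the data. To our knowledge these have not been derived before.

Section 2 specifies the two models and reduces the behaviour of RLR to the overlap. Section 3 computes the polynomial order of all Hellinger integrals between the imputation law and the posterior (Theorem 3.1), and deduces the critical sample sizes (Theorem 3.2). In both models, posterior draws strictly lower the exponent of $n$ that SIS requires, but by a factor of at most four. If a fraction of missing information exceeds one half, polynomially many posterior draws cannot make up for a small number of imputations. With the prior in place of sequential imputation, the samples overlap only at exponential sizes.

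The DPM results concern location mixtures, like the theory of Hairault et al. They do not cover the location-scale DPM of their experiments. We count draws and ignore the cost of producing them.

## 2 Evidence approximation by reverse logistic regression

### 2.1 Models and estimators

**Assumption A1** [Data]. The $y_i$ are i.i.d. with density $f_0=\sum_{j=1}^K\varpi_j\phi(\cdot\mid\mu_j,\sigma_j^2)$ on $\mathbb R$, where $\phi$ is the normal density. Here $K\ge2$, the weights are positive and the components are distinct.

**Assumption A2** [Model]. One of the following is fitted, with fixed hyperparameters.

- (FM) A mixture of $K$ normals, with symmetric Dirichlet weights and a normal-inverse gamma prior on each component.
- (DPM) All $\sigma_j=1$, the kernel is $N(\theta,1)$, the mixing measure is $P\sim DP(M,G_0)$, and $M$ has a Gamma prior. The measure $G_0$ has a positive $C^1$ density on a compact interval $\Theta$ whose interior contains the $\mu_j$. A truncated normal is a conjugate example.

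**Sequential imputation.** Let $z_{1:n}$ be the allocations. The law $q$ draws $M$ from its prior, and then each $z_i$ from $p(z_i\mid y_{1:i},z_{1:i-1},M)$. In the FM, $M$ is omitted throughout. The weight is
$$w=\prod_{i=1}^n p(y_i\mid y_{1:i-1},z_{1:i-1},M).$$
The evidence is $m=E_qw$, and the posterior of $(z_{1:n},M)$ is $\pi=wq/m$.

**Assumption A3** [Draws]. Given the data, we have $T_1$ draws from $q$ and $T_2$ draws from $\pi$, all independent. Their weights are $w_i$ and $w_i'$ respectively.

**Reverse logistic regression.** The SIS estimator is $T_1^{-1}\sum w_i$. The RLR estimator $\hat m$ is the unique root $c$ of the score equation
$$\sum_{i\le T_1}\frac{T_2w_i}{T_1c+T_2w_i}=\sum_{i\le T_2}\frac{T_1c}{T_1c+T_2w_i'}.\tag{1}$$

### 2.2 The overlap

Define
$$\Omega=\Omega(T_1,T_2)=\int\min(T_1\,dq,\;T_2\,d\pi).$$
The next lemma holds for any sequence of pairs $(q,w)$ with $w>0$. Its first two parts formalise the large-sample and small-sample regimes described by Bennett (1976).

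**Lemma 2.1.** *Assume A3.*

1. *If $\Omega\to\infty$, then $\log(\hat m/m)=O_P(\Omega^{-1/2})$.*
2. *If $\Omega\to0$, then $\max w_i<\min w_i'$ with probability tending to one. Moreover $\hat m/m=(1+o_P(1))\sqrt{U/V}$, where*
$$U=\sum_{i\le T_1}\frac{T_2w_i}{T_1m},\qquad V=\sum_{i\le T_2}\frac{T_1m}{T_2w_i'}.$$
3. *If $\Omega\to0$, there is another instrumental law $\tilde q$, with target proportional to $w\tilde q$, such that $E_{\tilde q}w\sim\Omega^{-1/2}m$. The total variation distance between the joint laws of the draws in the two problems tends to zero.*

*Proof.* See Appendix A.

By part 3, no estimator that sees only the draws and their weights is consistent for both problems. The second problem need not be a mixture model, so this is a lower bound for general-purpose estimators.

## 3 Asymptotic behaviour of reverse logistic regression

### 3.1 The critical sample sizes

Let $p_0(y,j)=\varpi_j\phi(y\mid\mu_j,\sigma_j^2)$ be the complete-data density. Its scores span the centred functions of $(y,j)$ that are quadratic (FM) or affine (DPM) in $y$ for each $j$. This space has dimension $D=3K-1$ or $D=2K-1$. Choose a basis $S(y,j)\in\mathbb R^D$ such that, under $p_0$,
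$$\operatorname{Var}(S)=I,\qquad E\operatorname{Var}(S\mid y)=R=\operatorname{diag}(\lambda_1,\dots,\lambda_D).$$

The $\lambda_r$ are the fractions of missing information, or the local convergence rates of EM (Dempster et al., 1977). They lie in $[0,1)$, because polynomial multiples of distinct normal densities are linearly independent. They are not all zero, because $K\ge2$.

For $0\le t<1$, put $\gamma_r=\sqrt{1-4t\lambda_r(1-\lambda_r)}$ and
$$\Lambda(t)=\sum_{r=1}^D\left\{\frac{t\lambda_r}2-\frac{1-\gamma_r}4+\frac{t(1-t)\lambda_r(1-\lambda_r)}{2\gamma_r}\right\}.\tag{2}$$
By continuity, set $\Lambda(1)=\sum_r(\lambda_r-\frac12)_+$.

**Theorem 3.1.** *Under A1 and A2, for every $t\in[0,1)$,*
$$\mathcal H_n(t):=\int(dq)^t(d\pi)^{1-t}=n^{-\Lambda(t)+o_P(1)}.$$

To state the consequence for RLR, define
$$\Delta(a,b)=\min_{0\le t\le1}\{ta+(1-t)b-\Lambda(t)\},$$
$$a^*(b)=\sup_{0<t\le1}\frac{\Lambda(t)-(1-t)b}{t},\qquad b^*(a)=\sup_{0\le t<1}\frac{\Lambda(t)-ta}{1-t}.$$
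The last two functions describe the boundary of the region $\Delta>0$.

**Theorem 3.2.** *Assume A1–A3, with $T_1=n^{a+o(1)}$ and $T_2=n^{b+o(1)}$ for some $a,b>0$. Then $\Omega=n^{\Delta(a,b)+o_P(1)}$.*

1. *If $\Delta(a,b)>0$, then $|\hat m/m-1|\le n^{-\Delta(a,b)/2+o_P(1)}$.*
2. *If $\Delta(a,b)<0$, then parts 2 and 3 of Lemma 2.1 apply. If also $a\ne\Lambda(1)$, then in probability*
$$\frac{\log(\hat m/m)}{\log n}\longrightarrow\frac{\{a^*(b)-a\}-\{b^*(a)-b\}}2\in[-\infty,\infty).\tag{3}$$
*For each such $a$, this limit vanishes for at most one $b$ with $\Delta(a,b)<0$.*

Thus, below the boundary and for $a\neq\Lambda(1)$, RLR is wrong by at least a power of $n$, except on one curve where two opposite errors cancel to first order.

**Corollary 3.3.** *Assume A1–A3, and let $\kappa=\max_{[0,1]}\Lambda$ and $\kappa_0=\frac12\sum_r\lambda_r$.*

1. *RLR is consistent with $T_1=T_2=\lceil n^a\rceil$ if $a>\kappa$. If $T_1+T_2\le n^a$ with $a<\kappa$, then $\Omega\to0$ in probability, however the budget is split.*
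2. *With $\lceil n^a\rceil$ draws and $0<a<\kappa_0$, the SIS estimator is $o_P(m)$. Moreover $\kappa_0/4\le\kappa<\kappa_0$.*
3. *In Theorem 3.2, if $a<\sum_r(\lambda_r-\frac12)_+$, then for every $b$ the ratio $\hat m/m$ tends to zero in probability faster than any power of $n$.*

**Remark 3.4.** Neither constant in part 2 can be improved. When the means move apart, all $\lambda_r$ tend to zero, and (2) gives $\kappa/\kappa_0\to1/4$. When the components merge at fixed weights, the nonzero $\lambda_r$ tend to one, and $\kappa/\kappa_0\ge\Lambda(1)/\kappa_0\to1$. The relative gain from RLR therefore disappears for strongly overlapping components.

**Remark 3.5.** One half is also the threshold for root-$n$ convergence of the recursive estimator of Titterington (1984). Here it produces a discontinuity: $\mathcal H_n(1)=1$ for every $n$, although $\Lambda(1)>0$ as soon as some $\lambda_r>1/2$.

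Hairault et al. also propose the prior as instrumental law. That version is much more expensive.

**Proposition 3.6.** *Assume A1 and A2, and replace $q$ by the prior of $(z_{1:n},M)$. There is $c>0$ such that $\Omega\le\sqrt{T_1T_2}\,e^{-cn}$ with probability tending to one.*

### 3.2 Technical lemmas

The proof of Theorem 3.1 first restricts attention to allocation paths along which the log weight is nearly quadratic. It then completes the square by a change of measure that depends on future observations. All statements below are for large $n$. Put
$$Y=(\log n)^{3/5},\qquad \ell=e^{(\log n)^{2/3}},\qquad n_0=\lceil e^{(\log n)^{3/4}}\rceil,\qquad n_1=\lfloor n/n_0\rfloor.$$
The symbol $\tilde O$ hides a fixed power of $\ell$. Thus $e^{CY}=\tilde O(1)$, $\ell=n_0^{o(1)}$ and $n_0=n^{o(1)}$.

A *tagging rule* assigns a tag in $\{1,\dots,K\}$ to each possible value of $z_i$, as a function of the past $(M,y_{1:i-1},z_{1:i-1})$. Let $j_i$ be the tag of $z_i$. Let $f_i(y,j)$ be the predictive density of $(y_i,j_i)$ given the past, and let $f_i(y)=\sum_jf_i(y,j)$. Then $w=\prod f_i(y_i)$. Write
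$$S_i=S(y_i,j_i),\qquad A_i=E_{p_0}(S\mid y_i),\qquad X_i=\sum_{l\le i}S_l,\qquad x_i=X_{i-1}/i.$$

With $\epsilon_i=n_0^{-1/3}i^{-1/2}$, consider the following condition on the past:
$$|X_{i-1}|\le\ell\sqrt{i-1},\qquad \sup_{|y|\le Y,\,j}\left|\frac{f_i(y,j)}{p_0(y,j)}-1-x_i\cdot S(y,j)\right|\le\epsilon_i,\qquad\int_{|y|>Y}f_i\le n^{-2}.\tag{4}$$
A path is *regular up to $N$* if $|X_N|\le\ell\sqrt N$, if (4) holds for $n_0<i\le N$, and if each of the following has a sum over $n_0<i\le N$ of absolute value at most one:
$$\log\frac{f_i(y_i,j_i)}{p_0(y_i,j_i)}-x_i\cdot S_i+\frac{|x_i|^2}2,\qquad \log\frac{f_i(y_i)}{f_0(y_i)}-x_i\cdot A_i+\frac{x_i^\top(I-R)x_i}2,\qquad\frac{S_{i,r}^2-1}i\quad(r\le D).\tag{5}$$

**Lemma 3.7.** *Let $N\le n$. Suppose that, given the past, $(y_i,j_i)$ has density $f_i$ or $p_0$. With probability at least $1-e^{-\sqrt{n_0}}$, the bounds on the sums of (5) hold whenever (4) and $|y_i|\le Y$ hold for all $n_0<i\le N$.*

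Let $\mathbb P$ be the joint law of parameters, allocations and data under the fitted model. Let $F_n$ be the empirical distribution function and $F_0$ that of $f_0$. The event
$$\mathcal Y=\{\|F_n-F_0\|_\infty\le n^{-1/2}\log n,\ \max_{i\le n}|y_i|\le Y\}$$
has probability tending to one under A1.

**Lemma 3.8.**

1. *There is a set of at most $K!$ tagging rules such that, for every $L>0$,*
$$\mathbb P(\mathcal Y\text{ holds and the path is regular up to }n_1\text{ under none of them})=O(n^{-L}).$$
2. *Suppose that the clusters are the $K$ classes defined by $j_1,\dots,j_{i-1}$, and set $M=0$ in the DPM. For $n_0<i\le n$, the first inequality in (4) then implies the other two.*

**Lemma 3.9.** *Fix $t\in[0,1)$ and $N\in\{n_1,n\}$, and put $\chi=\Lambda(t)+(1-t)D/2$. There are probabilities $\nu_i^\zeta$ on $\{1,\dots,K\}$, depending on the data and on $X_{i-1}$, and indexed by $\zeta\in\mathbb Z^D$ with $|\zeta|\le2\ell$, with the following properties. Let*
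$$W^\zeta=\prod_{n_0<i\le N}\frac{f_i(y_i,j_i)}{f_i(y_i)\,\nu_i^\zeta(j_i)}\left(\frac{f_i(y_i)}{f_0(y_i)}\right)^{1-t}.$$
*Call a start central if $|X_{n_0}|\le\sqrt{n_0}\log\log n$. On a set of data with probability tending to one:*

1. *$\min_\zeta W^\zeta\le n^{-\chi+o(1)}$, uniformly over paths regular up to $N$;*
2. *$W^0\ge n^{-\chi-o(1)}$, uniformly over such paths with a central start;*
3. *from any central start, tags drawn from the $\nu_i^0$ satisfy $|X_i|\le\ell\sqrt i$ for all $n_0\le i\le N$, with probability $1-o(1)$;*
4. *$\mathrm{KL}(\nu_i^0\,\|\,p_0(\cdot\mid y_i))=\tilde O(1/i)$ whenever $|X_{i-1}|\le\ell\sqrt{i-1}$.*

*Proofs.* See Appendix B. Changes of measure with a quadratic exponent are familiar from controlled sequential Monte Carlo (Heng et al., 2020). The polynomial argument in Lemma 3.8 is of the kind used by Wu and Yang (2020). Ascolani (2026) studies the related concentration of the DPM posterior at a finite mixture, for fixed $M$.

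## 4 Conclusion and perspectives

For the two models considered, the advantage of RLR-SIS over SIS is a strict reduction of a polynomial exponent. The reduction is determined by the EM rate matrix, and it never exceeds a factor of four.

Two extensions remain open. The first is the location-scale DPM, where a density close to $f_0$ need not have a mixing measure close to the true one, so that Lemma 3.8 needs a different proof. The second is Markov chain output. The separation of the samples in Lemma 2.1 uses only the marginal laws of the draws, and so persists for a stationary chain. The sufficient sample size would also depend on its mixing time.

## Appendix A. Proof of Lemma 2.1

*Part 1.* Let $V_1,V_2$ be the left and right sides of (1) at $c=me^u$, with $0<|u|\le1$. Then
$$EV_2=e^uEV_1=\int\frac{T_1e^u\,dq\cdot T_2\,d\pi}{T_1e^u\,dq+T_2\,d\pi}\ge\frac\Omega{2e}.$$
Both sides are sums of independent variables in $[0,1]$, so their variances are at most their means. By Chebyshev's inequality, $V_2-V_1$ has the sign of $u$ except with probability $O(1/(u^2\Omega))$. Since $V_2-V_1$ increases with $u$, the claim follows.

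*Part 2.* With $\varrho=T_2w/(T_1m)$,
$$\Omega=T_1E_q\min(1,\varrho)=T_2E_\pi\min(1,1/\varrho).\tag{6}$$
Hence $U,V\to0$ in probability. In particular, $\varrho<1$ on the first sample and $\varrho>1$ on the second. At $c=um\sqrt{U/V}$ with $u>0$ fixed, the two sides of (1) are equivalent to $\sqrt{UV}/u$ and $u\sqrt{UV}$. This locates the root.

*Part 3.* Let $\mathcal B=\{\varrho\ge1\}$, so that $\Omega=T_1q(\mathcal B)+T_2\pi(\mathcal B^c)$. Take $\tilde q\propto(1+\Omega^{-1/2}1_{\mathcal B})q$. Its total variation distance to $q$ is at most $\Omega^{-1/2}q(\mathcal B)$. The new target is a mixture of $\pi$ and $\pi(\cdot\mid\mathcal B)$, so its distance to $\pi$ is at most $\pi(\mathcal B^c)$. The joint laws therefore differ by at most $\Omega^{1/2}+\Omega$. Finally,
$$E_{\tilde q}w=m\,\frac{1+\Omega^{-1/2}\pi(\mathcal B)}{1+\Omega^{-1/2}q(\mathcal B)}\sim\Omega^{-1/2}m.\qquad\square$$

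## Appendix B. Proofs of the technical lemmas

### B.1 Proof of Lemma 3.7

Multiply each term in (5) by the indicators of (4) and of $|y_i|\le Y$. Write $f_i/p_0=1+x_i\cdot S+r_i$. The first term equals
$$r_i-\tfrac12\{(x_i\cdot S_i)^2-|x_i|^2\}+\tilde O(i^{-1/2}\epsilon_i),$$
and is at most $2\epsilon_i$ in absolute value.

Both $f_i$ and $p_0$ are probability densities, and $\operatorname{Var}(S)=I$. Hence $r_i$ and the expression in braces have $p_0$-integral $O(n^{-2})$ over $|y|\le Y$. Integrating against $f_i$ instead changes the result by $\tilde O(i^{-1/2}\epsilon_i)$. In either case the conditional means sum to $\tilde O(n_0^{-1/3})$.

The second term is treated in the same way. Indeed $f_i(y)/f_0(y)$ is the conditional mean of $f_i/p_0$ given $y$, and $\operatorname{Var}(A_i)=I-R$ under $p_0$. The third term is $\tilde O(1/i)$ and is centred under $p_0$ before truncation. Since $\sum\epsilon_i^2\le n_0^{-2/3}\log n$, Azuma's inequality concludes the proof. $\square$

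### B.2 Proof of Lemma 3.8

Call an event *negligible* if its $\mathbb P$-probability is $O(n^{-L})$ for every $L$. In this proof, $\lesssim$ hides a power of $\log n$.

Under $\mathbb P$, the conditional density of $(y_i,j_i)$ given the past is $f_i$. By Lemma 3.7, it is therefore enough for part 1 to prove (4) and the bound on $X_{n_1}$. Let $F$ be the distribution function of the mixture drawn from the prior. By the Dvoretzky–Kiefer–Wolfowitz inequality, on $\mathcal Y$ and outside a negligible event,
$$\|F-F_0\|_\infty\le2n^{-1/2}\log n.\tag{7}$$

**Finite mixture.** Suppose that a sequence of $K$-component mixtures converges uniformly to $F_0$. Along a subsequence, the weights converge and each component converges vaguely to a normal law, a point mass or zero. Finite normal mixtures are identifiable up to labels (Teicher, 1963), so the parameters converge to the true ones after relabelling.

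At the true parameter, the map from parameters to $F$ is differentiable in the supremum norm, with injective derivative. Thus (7) implies that the relabelled parameter is within $O(n^{-1/2}\log n)$ of the truth.

Take the $K!$ permutations as tagging rules. Given such a parameter and the matching permutation, the $S_i$ are i.i.d. and uniformly subexponential, with mean $O(n^{-1/2}\log n)$. By Bernstein's inequality, $|X_i|\le\ell\sqrt i$ for all $n_0\le i\le n$ outside a negligible event.

It remains to prove part 2. The complete-data model is an exponential family with sufficient statistic $S$. Its member with mean $x$ has density
$$p_0\exp\{x\cdot S+O(|x|^2(1+|S|))\}.$$
For $x=X_{i-1}/(i-1)$, this member has the empirical class proportions, means and variances.

The predictive $f_i(\cdot,j)$ is a weighted Student density with degrees of freedom of order $i$. Its weight, location and scale are within $O(1/i)$ of the empirical ones. On $|y|\le Y$, it therefore differs from that member by a factor $1+O(Y^4/i)$. Its mass outside this interval is $O(e^{-cY^2})$. This gives (4), with error $\tilde O(1/i)\le\epsilon_i$.

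**Dirichlet process mixture.** The Hermite polynomial of degree $k$ has mean $\int\theta^k\,dP$ under $F$. Integrating by parts on $[-Y,Y]$ and using (7), the first $2K$ moments of $P$ differ from those of $\sum\varpi_j\delta_{\mu_j}$ by $\lesssim n^{-1/2}$.

Let $\Theta_j$ be the set of points of $\Theta$ nearest to $\mu_j$, and let $d(\theta)=\min_j|\theta-\mu_j|$. We have $d(\theta)^2\le C\prod_j(\theta-\mu_j)^2$. Interpolating values and derivatives at $\mu_1,\dots,\mu_K$ approximates $1_{\Theta_j}$ and $(\theta-\mu_j)1_{\Theta_j}$ within $Cd(\theta)^2$ by polynomials of degree at most $2K-1$. Consequently
$$\int d^2\,dP+|P(\Theta_j)-\varpi_j|+\Big|\int_{\Theta_j}(\theta-\mu_j)\,dP\Big|\lesssim n^{-1/2}.$$

Let $\theta_l\sim P$ be the latent mean of $y_l$, and let $j_l^*$ be the index of its cell. Put $e_i=1+i/\sqrt n$. Outside a negligible event, the following hold at all times $i\le n$.

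- By Bernstein's inequality given $P$, $\sum_{l\le i}d(\theta_l)^2\lesssim e_i$ and $|\sum_{l\le i}S(y_l,j_l^*)|\lesssim\sqrt i$.
- Every cluster $c$, with current size $n_c$, sample mean $\bar y_c$ and atom $\theta_c$, satisfies $|\bar y_c-\theta_c|\le n_c^{-1/2}\log n$.
- $M\le(\log n)^2$ and there are at most $(\log n)^4$ clusters. Indeed, given $M$, their number is a sum of independent Bernoulli variables with total mean at most $1+M(1+\log n)$.

Tag an existing cluster by the $\mu_j$ nearest to its current sample mean, and tag a new cluster by $1$. Let $5\eta$ be the smallest distance between two points among the $\mu_j$ and the endpoints of $\Theta$. Call a cluster *good* if $d(\theta_c)\le\eta$ and $n_c\ge(\eta^{-1}\log n)^2$. A good cluster is tagged by the cell of its atom.

Among the first $i$ observations, $\lesssim e_i$ joined a cluster that was new or not good. For all the others, $j_l=j_l^*$. Hence $|X_i|\lesssim\sqrt i$.

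Now $f_i(y,j)=\int\phi(y\mid\theta,1)\,\hat P_j(d\theta)$, where
$$\hat P_j=\frac1{i-1+M}\Big\{\sum_{c\text{ tagged }j}n_c\,G_0(\cdot\mid y_c)+M1_{j=1}G_0\Big\}$$
and $G_0(\cdot\mid y_c)$ is the posterior of the atom of cluster $c$. For a good cluster, $\bar y_c$ is bounded away from the endpoints of $\Theta$. Since the base density is positive and Lipschitz, this posterior has mean $\bar y_c+O(1/n_c)$ and variance $O(1/n_c)$. The other terms have total mass $\lesssim e_i/i$. Therefore $\int(\theta-\mu_j)^2d\hat P_j\lesssim e_i/i$, and for $k=0,1$,
$$\Big|\int(\theta-\mu_j)^k\,d\hat P_j-\frac1i\sum_{l<i}1_{j_l=j}(y_l-\mu_j)^k\Big|\lesssim\frac{e_i}i.$$

For $|y|\le Y$ and $\theta\in\Theta$,
$$\frac{\phi(y\mid\theta,1)}{\phi(y\mid\mu_j,1)}=1+(\theta-\mu_j)(y-\mu_j)+\tilde O((\theta-\mu_j)^2).$$
Since $(1,S)$ is an orthonormal basis of the functions affine in $y$ for each $j$,
$$1+S(y',j')\cdot S(y,j)=1_{j=j'}\,\varpi_j^{-1}\{1+(y'-\mu_j)(y-\mu_j)\}.$$
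The last three displays give the expansion in (4) with error $\tilde O(e_i/i)$. This is at most $\epsilon_i$ for $n_0<i\le n_1$. The tail bound holds because $\Theta$ is compact.

In part 2, each of the $K$ clusters has size of order $i$ and sample mean $\mu_j+\tilde O(i^{-1/2})$. The same calculation then gives the error $\tilde O(1/i)$. $\square$

### B.3 Proof of Lemma 3.9

Sums run over $n_0<i\le N$ unless otherwise indicated. Put $B_i=S_i-A_i$ and $J_i=\operatorname{Var}_{p_0}(S\mid y_i)$.

**Averaging.** With probability tending to one, $\max|y_i|\le Y$ and every sum of $h=\lfloor n_0^{1/3}\rfloor$ consecutive matrices $J_i-R$ has norm at most $\ell\sqrt h$. This follows from Hoeffding's inequality after truncation at $Y$, and a union bound.

Let $0\le\beta\le1$. Suppose that a scalar sequence satisfies $|a_i|=\tilde O(i^{-\beta})$ and $|a_{i+1}-a_i|=\tilde O(i^{-\beta-1/2})$ up to time $l$. Replacing it by a constant on each block of length $h$ gives
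$$\sum_{n_0<i\le l}a_i(J_i-R)=\tilde O\big((h^{-1/2}+hn_0^{-1/2})\,l^{1-\beta}\big)=o(l^{1-\beta}).\tag{8}$$
The bound is deterministic, so the $a_i$ may depend on the data and on the path.

**Construction.** Consider one coordinate and drop its index $r$. Put
$$\rho=1-\lambda,\qquad\alpha=\frac{2t\rho}{1+\gamma},\qquad k=\lambda\alpha=\frac{1-\gamma}2,\qquad\delta=t-\alpha.$$
From $\gamma^2=(2\lambda-1)^2+4(1-t)\lambda\rho$, one checks that
$$\alpha=\lambda\alpha^2+t\rho,\qquad0\le\alpha\le t,\qquad0\le k<\tfrac12,\qquad\lambda(1-\alpha)<\gamma.\tag{9}$$

Let $\Pi_i=\prod_{l\le i}(1+k/l)$, which is asymptotic to a constant times $i^k$. Define
$$\xi_i^0=-\frac\delta{\Pi_i}\sum_{l=i+1}^N\frac{\Pi_{l-1}}lA_l,\qquad g_i=\frac{\Pi_N}{\Pi_i\sqrt N},\qquad\xi_i=\xi_i^0+\zeta g_i,\qquad v_i=\alpha x_i+\xi_i.$$
Then $\xi_{i-1}=(1+k/i)\xi_i-\delta A_i/i$, and hence
$$\xi_iX_i-\xi_{i-1}X_{i-1}=\xi_iS_i-kx_i\xi_i+\delta x_iA_i.\tag{10}$$
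Collecting the coordinates into a vector $v_i$, set
$$\nu_i^\zeta(j)\propto p_0(j\mid y_i)\exp\{v_i\cdot S(y_i,j)\}.$$

**Sums depending only on the data.** The $A_i$ are i.i.d., centred, with variance $\rho$ and finite fourth moment. In particular $E(\xi_i^0)^2=O(1/i)$. Kolmogorov's inequality on each dyadic interval shows that, with probability tending to one,
$$|\xi_l^0|\le l^{-1/2}\log n,\qquad\Big|\sum_{n_0<i\le l}A_i/\Pi_i\Big|\le l^{1/2-k}\log n\qquad(n_0\le l\le N).\tag{11}$$

The terms $\xi_i^0A_i$ are orthogonal, so their sum is $O_P(\sqrt{\log n})$. The sum $\sum(\xi_i^0)^2$ is a quadratic form in the $A_l$. For $l\le l'$, the coefficient of $A_lA_{l'}$ is $O(l^{-k}l'^{\,k-1})$. The squared coefficients sum to $O(\log n)$, so the variance is $O(\log n)$. The mean is
$$(1+o(1))\,\rho\delta^2\sum_{l\le N}l^{2k-2}\sum_{n_0<i<l}i^{-2k}=\Big(\frac{\rho\delta^2}\gamma+o(1)\Big)\log n.$$

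Also $\sum g_i^2\to1/\gamma$ and $\sum g_ii^{-1/2}=O(1)$. Thus $\sum g_iA_i$ and $\sum g_i\xi_i^0$ are $O_P(1)$. Altogether,
$$\sum\Big(\xi_iA_i+\frac\lambda2\xi_i^2\Big)=\frac{\lambda\rho\delta^2}{2\gamma}\log n+o_P(\log n)+\frac{\lambda+o(1)}{2\gamma}\zeta^2+O_P(1)|\zeta|.\tag{12}$$
Moreover $\sqrt{n_0}\,\xi_{n_0}=O_P(1)$ uniformly in $|\zeta|\le2\ell$, because $\sqrt{n_0}\,g_{n_0}=O((n_0/N)^{\gamma/2})$.

**Parts 1, 2 and 4.** As long as $|X_{i-1}|\le\ell\sqrt{i-1}$, the vector $v_i$ is $\tilde O(i^{-1/2})$ and has increments $\tilde O(1/i)$. A Taylor expansion of the normalising constant of $\nu_i^\zeta$ gives part 4, together with
$$\log\frac{\nu_i^\zeta(j_i)}{p_0(j_i\mid y_i)}=v_i\cdot B_i-\tfrac12v_i^\top J_iv_i+\tilde O(i^{-3/2}),\qquad E_{\nu_i^\zeta}B_i=J_iv_i+\tilde O(1/i).\tag{13}$$

By (8) with $\beta=1$, we may replace $J_i$ by $R$ when summing the first expression. On a regular path, (5) then shows that $\log W^\zeta$ is, up to $O(1)$, the sum over coordinates of
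$$Q=\sum\Big\{x_iS_i-\frac{x_i^2}2-t\Big(x_iA_i-\frac\rho2x_i^2\Big)-v_i(S_i-A_i)+\frac\lambda2v_i^2\Big\}.$$
Substituting $v_i=\alpha x_i+\xi_i$, and using (10) and the equation in (9), gives the exact identity
$$Q=(1-\alpha)\sum\Big(x_iS_i-\frac{x_i^2}2\Big)-\xi_NX_N+\xi_{n_0}X_{n_0}+\sum\Big(\xi_iA_i+\frac\lambda2\xi_i^2\Big).$$
The first sum also telescopes, since
$$x_iS_i-\frac{x_i^2}2=\frac{X_i^2}{2i}-\frac{X_{i-1}^2}{2(i-1)}-\frac{S_i^2}{2i}+\frac{x_i^2}{2(i-1)}.$$
By regularity, $\sum S_i^2/i=(1+o(1))\log n$ and $\sum x_i^2/(i-1)=o(1)$.

Put $u=X_N/\sqrt N$ and $u_0=X_{n_0}/\sqrt{n_0}$. Using (12),
$$\begin{aligned}Q={}&-\Big\{\frac{1-\alpha}2-\frac{\lambda\rho\delta^2}{2\gamma}\Big\}\log n+o_P(\log n)\\&+\frac{1-\alpha}2(u^2-u_0^2)-\zeta u+\frac{\lambda+o(1)}{2\gamma}\zeta^2+O_P(1)(|u_0|+|\zeta|),\end{aligned}\tag{14}$$
with error bounds that depend only on the data.

The equation in (9) gives $\gamma\delta=\lambda\{\delta^2+t(1-t)\}$. The expression in braces in (14) is therefore
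$$\frac{1-t}2+\frac{\lambda\delta}2+\frac{t(1-t)\lambda\rho}{2\gamma}.$$
Since $\lambda\delta=t\lambda-(1-\gamma)/2$, its sum over coordinates is $\chi$.

For $\zeta=0$ and a central start, the second line of (14) is at least $-o_P(\log n)$. This proves part 2.

For part 1, choose $\zeta$ to be the integer nearest to $(1-\alpha)u$. Then
$$\frac{1-\alpha}2u^2-\zeta u=-\frac{\zeta^2}{2(1-\alpha)}+O(1).$$
By (9), the coefficients of $\zeta^2$ and $u_0^2$ in (14) are now both negative. The second line is thus bounded above by $O_P(1)$, uniformly over the paths.

**Part 3.** Let $\zeta=0$. In each coordinate,
$$\frac{X_l}{\Pi_l}=\frac{X_{n_0}}{\Pi_{n_0}}+\sum_{n_0<i\le l}\frac{A_i+\lambda\xi_i^0+B_i-\lambda v_i}{\Pi_i}.$$
Consider times $l$ up to and including the first at which $|X_l|>\ell\sqrt l$. By (11), the starting value and the terms in $A_i$ and $\xi_i^0$ contribute $O(l^{1/2-k}\log n)$.

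By (13), $B_i-\lambda v_i$ is the sum of a martingale difference of size $O(Y^2)$, a coordinate of $(J_i-R)v_i$, and a term $\tilde O(1/i)$. The last two contribute $o(l^{1/2-k})$, using (8) with $\beta=k+\frac12$. By Azuma's inequality, the martingale contributes $O(l^{1/2-k}Y^2\log n)$ for all such $l$, with probability $1-o(1)$. On that event $|X_l|=O(\sqrt l\,(\log n)^3)$, so the bound $\ell\sqrt l$ is never exceeded. $\square$

## Appendix C. Proof of Theorem 3.1

Let $\bar w_i=\prod_{l\le i}f_l(y_l)/f_0(y_l)$, and write $E_0$ for expectation over the data under A1. We show that, for every $t\in[0,1)$,
$$Z(t):=E_q\bar w_n^{1-t}=n^{-\Lambda(t)-(1-t)D/2+o_P(1)}.\tag{15}$$
This suffices, because $\mathcal H_n(t)=Z(t)/Z(0)^{1-t}$.

### C.1 Upper bound

For any event $\mathcal E$,
$$E_q(\bar w_n^{1-t}1_{\mathcal E})\le\{E_q(\bar w_n1_{\mathcal E})\}^{1-t},\qquad E_0\{1_{\mathcal Y}E_q(\bar w_n1_{\mathcal E})\}=\mathbb P(\mathcal Y\cap\mathcal E).$$
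By Lemma 3.8 and Markov's inequality, the paths that are regular under no rule contribute less than any power of $n$. We may thus fix a tagging rule and restrict to the event $\mathcal G$ that the path is regular up to $n_1$.

Hölder's inequality gives $\int f_0^tf_i^{1-t}\le1$. Since $\mathcal G$ is determined by time $n_1$, Markov's inequality conditionally on $y_{1:n_1}$ yields
$$E_q(\bar w_n^{1-t}1_{\mathcal G})\le O_P(1)\,E_q(\bar w_{n_1}^{1-t}1_{\mathcal G}).$$
In the same way, $E_q\bar w_{n_0}^{1-t}=O_P(1)$.

A step of $q$ draws the tag with probability $f_i(y_i,j)/f_i(y_i)$, and then draws $z_i$ given the tag. Let $q^\zeta$ be the law that draws the tag from $\nu_i^\zeta$ instead, for $n_0<i\le n_1$. Part 1 of Lemma 3.9 states that, on $\mathcal G$,
$$\bar w_{n_1}^{1-t}\,dq\le n^{-\chi+o(1)}\sum_\zeta\bar w_{n_0}^{1-t}\,dq^\zeta.$$
Each $q^\zeta$ agrees with $q$ up to time $n_0$, and there are $n^{o(1)}$ values of $\zeta$. Integrating gives the upper bound in (15).

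### C.2 Lower bound

We keep only allocations defined by labels $j_i\in\{1,\dots,K\}$. In the DPM, a partition corresponds to at most $K!$ label sequences. There we also restrict $M$ to $[1/n_0,2/n_0]$, which has prior mass $n^{-o(1)}$. Let $\mathbb P_0$ make the $(y_i,j_i)$ i.i.d. with density $p_0$, with $M$ drawn independently from its prior conditioned on this interval.

With $\mathbb P_0$-probability tending to one, the start is central and
$$\bar w_{n_0}\le n_0,\qquad p(y_{1:n_0},z_{1:n_0}\mid M)\ge n_0^{-C}\prod_{i\le n_0}p_0(y_i,j_i).$$
The first bound holds because $\bar w_{n_0}$ has mean one. In the FM, the second follows by integrating only over a ball of radius $n_0^{-2}$ around the true parameter.

In the DPM, a partition with block sizes $k_1,\dots,k_K$ has probability $M^K\Gamma(M)\prod_j\Gamma(k_j)/\Gamma(M+n_0)$. This is at least a power of $1/n_0$ times the probability of its labels under uniformly distributed weights, so the same argument applies.

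On this event,
$$q(z_{1:n_0}\mid M)\,\bar w_{n_0}^{1-t}\ge n_0^{-C-1}\prod_{i\le n_0}p_0(j_i\mid y_i).\tag{16}$$

After time $n_0$, use the predictives with $M=0$. On $\mathcal Y$ and along a regular path, restoring $M$ changes the $i$th factor of $q\bar w_n^{1-t}$ by $1+\tilde O(M/i)$. The whole product changes by $1+o(1)$.

Given the data, let $\nu$ agree with $\mathbb P_0(\cdot\mid y_{1:n})$ up to time $n_0$. It then follows the $\nu_i^0$ of Lemma 3.9, with $N=n$, until $|X_i|>\ell\sqrt i$, and follows $p_0(\cdot\mid y_i)$ afterwards. By part 4 of that lemma, its divergence from $\mathbb P_0(\cdot\mid y_{1:n})$ is $\tilde O(1)$.

Let $\mathcal E$ be the event that $|X_i|\le\ell\sqrt i$ for all $n_0\le i\le n$ but the path is not regular up to $n$. By Lemma 3.7, part 2 of Lemma 3.8 and Markov's inequality, $\mathbb P_0(\mathcal E\mid y_{1:n})\le e^{-\sqrt{n_0}/2}$ with probability tending to one. The entropy inequality then gives
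$$\nu(\mathcal E)\le\frac{\tilde O(1)+\log2}{\sqrt{n_0}/2}\longrightarrow0.$$

Combine this with part 3 of Lemma 3.9. On a set of data with probability tending to one, $\nu$ gives mass at least $1/2$ to regular paths that have a central start and satisfy (16). On these paths $W^0\ge n^{-\chi-o(1)}$. Changing measure to $\nu$ gives $Z(t)\ge n^{-\chi-o(1)}$. $\square$

## Appendix D. Proofs of the sample size bounds

### D.1 Proof of Theorem 3.2

We first compute $\Omega$ for arbitrary real $a,b$, allowing $T_1,T_2$ to be nonintegers. The argument is the classical one for testing exponents (Chernoff, 1952). Put $\psi(t)=ta+(1-t)b-\Lambda(t)$. This function is convex, because $\log\mathcal H_n$ is convex. The upper bound follows from $\Omega\le T_1^tT_2^{1-t}\mathcal H_n(t)$.

For the lower bound, let $L=\log(w/m)$ and $\pi_t\propto e^{-tL}\pi$, with $0<t<1$. Apply Markov's inequality and Theorem 3.1 at points on either side of $t$. This shows that $L/\log n$ concentrates at $\Lambda'(t)$ under $\pi_t$. Hence
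$$\Omega=\mathcal H_n(t)\,E_{\pi_t}\{e^{tL}\min(T_1e^{-L},T_2)\}\ge n^{\psi(t)+\min\{(1-t)\psi'(t),\,-t\psi'(t)\}-o_P(1)}.$$
If $\psi$ has an interior minimiser, take $t$ there. Otherwise let $t$ approach the minimising endpoint, where the correction term tends to zero by convexity. Thus $\Omega=n^{\Delta(a,b)+o_P(1)}$. Part 1 and the first claim of part 2 follow from Lemma 2.1, applied conditionally on the data.

To obtain (3), use (6) with $T_2$ replaced by $n^{b'-b}T_2$. The sum of $\min(1,n^{b'-b}\varrho)$ over the first sample has conditional mean $n^{\Delta(a,b')+o_P(1)}$, and its variance is at most its mean. So $n^{b'-b}U$ tends to zero if $\Delta(a,b')<0$, and to infinity if $\Delta(a,b')>0$.

The first case holds for $b'<b^*(a)$. If $a>\Lambda(1)$, the second holds for $b'>b^*(a)$. If $a<\Lambda(1)$, then $b^*(a)=\infty$. The second sample is treated symmetrically, using $b>0=\Lambda(0)$. Therefore
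$$\frac{\log U}{\log n}\to b-b^*(a),\qquad\frac{\log V}{\log n}\to a-a^*(b),$$
and Lemma 2.1 gives (3).

Finally, let $0<b^*(a)<\infty$. The limit in (3) vanishes when the convex function
$$\varphi(b)=a^*(b)+b=\sup_{0<t\le1}\frac{\Lambda(t)+(2t-1)b}t$$
equals $a+b^*(a)$. It takes this value at $b=b^*(a)$. Two further solutions would force $\varphi$ to be constant on an interval. The maximiser would then be $t=\frac12$ throughout that interval, but stationarity at $t=\frac12$ determines $b$ uniquely. $\square$

### D.2 Proof of Corollary 3.3

Part 1 follows from $\Delta(a,a)=a-\kappa$ and the monotonicity of $\Omega$. Part 3 is (3) with $b^*(a)=\infty$.

For part 2, write a summand of (2), with $\rho=1-\lambda$, as
$$\frac{t\lambda}2\Big\{1-\frac{2\rho}{1+\gamma}+\frac{(1-t)\rho}\gamma\Big\}.$$
Since $|2\rho-1|\le\gamma\le1$, the ratio $2\rho/(1+\gamma)$ is at most $\min(1,\rho/\gamma)$. The expression in braces is therefore at least $1-t$. It is at most one because $\gamma\ge\sqrt{1-t}$. Thus
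$$t(1-t)\kappa_0\le\Lambda(t)\le t\kappa_0.$$
Together with $\Lambda(1)<\kappa_0$, this gives the bounds on $\kappa$. It also shows that $b^*(a)>0$ for $a<\kappa_0$. The SIS estimator equals $mU/T_2$, which by D.1 is at most $mn^{-b'+o_P(1)}$ for every $b'<b^*(a)$. $\square$

### D.3 Proof of Proposition 3.6

Let $2c_0$ be the Kolmogorov distance from $F_0$ to the set of normal laws. It is positive by the subsequence argument of B.2, since $K\ge2$.

For a cluster of size $k$, consider the test $\|F_k-F_0\|_\infty>c_0$ between $f_0^{\otimes k}$ and the marginal law of the cluster. Both error probabilities are at most $2e^{-2c_0^2k}$. The Hellinger affinity of the two laws is therefore at most $3e^{-c_0^2k}$. For an allocation with $K_+$ clusters,
$$E_0\Big\{\frac{p(y_{1:n}\mid z_{1:n})}{\prod_if_0(y_i)}\Big\}^{1/2}\le\min(1,\,3^{K_+}e^{-c_0^2n}).$$

The prior probability that $K_+>c_0^2n/3$ is exponentially small. This is trivial in the FM. In the DPM, $M\le\varepsilon n$ except with exponentially small probability, for any fixed $\varepsilon>0$. Given $M$, the variable $K_+$ is a sum of independent Bernoulli variables with total mean at most $1+M\log(1+n/M)$, and Chernoff's bound applies for small $\varepsilon$.

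Average the last display over the prior, apply Markov's inequality, and divide by $Z(0)^{1/2}=n^{-D/4+o_P(1)}$. The affinity between prior and posterior is then at most $e^{-cn}$ with probability tending to one. The result follows from $\min(x,y)\le\sqrt{xy}$. $\square$
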